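# Query-Based Estimation with Adversarial Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learning systems never see their data and may only ask one restricted query about each sample. Most guarantees for such systems assume a stationary source, so that early answers can guide later queries. For scalar threshold queries, an adaptive adversary is known to be no harder than a stationary source, but the proof relies on the order of the real line. This paper determines the cost of an adversarial source for arbitrary finite query models. We first lower bound the stationary error by a modulus of continuity. We then construct a protocol that attains this modulus against every adaptive adversary. It follows that, if $M$ linear statistics of a stationary source can be estimated to accuracy $\varepsilon$ with failure probability $\delta$, then their time averages under an adversary can be estimated to accuracy $(1+\gamma)\varepsilon$ with $O(\gamma^{-2}(1+\log M/\log(1/\delta)))$ times as many queries. The dependence on $M$ and $\delta$ is optimal. For distribution functions on $[n]^d$ observed through one bit per sample, we obtain the adversarial sample complexity $O_d(\varepsilon^{-3}\log^{3(d-1)}(1/\varepsilon)\log(n/\delta))$, and we show that a factor $\log^{2(d-1)}(1/\varepsilon)$ is necessary even for a stationary source. We also specialize the result to adaptive measurements of quantum systems.

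## I. Introduction

### A. Context and Motivation

Data are often accessible only through queries. A seller who posts a price learns whether the buyer accepts it, but not the buyer's value. A sensor with a one-bit link reports a single comparison. A quantum system returns the outcome of one chosen measurement. In each case the learner wants many statistics of the source, while an answer is informative about only a few of them.

Efficient procedures therefore choose their queries adaptively. They first locate the regions that matter and then measure those regions precisely, as in noisy binary search [1]. This presumes that the source stays the same between the two stages. If the source drifts or reacts to the learner, a query may be recognized as important only after the relevant samples have passed.

Meister and Nietert [2] formalized this difficulty for threshold queries on $[n]=\{1,\dots,n\}$, with samples chosen by an adaptive adversary. Okoroafor *et al.* [3] then showed that the adversarial and the stationary sample complexities of estimating the cumulative distribution function (CDF) agree up to a constant. Their algorithm uses a special feature of thresholds: the answers at two points give observable bounds on the CDF at all points between them.

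A general query model has no such feature, and the learner may be unable to observe which of its estimates are biased. This leaves a basic question open. *Does every query model that permits efficient estimation for stationary sources also permit it for adversarial sources, and at what cost?* We answer this question and determine the worst-case cost up to a constant factor.

### B. Related Work

*1) Estimation from Threshold Queries:* The adversarial bound $O(\varepsilon^{-2}n\log n)$ of [2] was improved in [3] to the optimal $O(\varepsilon^{-3}\log n)$, using multiplicative weights on the thresholds. We keep the idea of one weight per statistic. For $d$-dimensional CDFs on a fine grid, reference [4] obtains $\varepsilon^{-3}\log^{O(d)}(1/\varepsilon)$ queries for independent and identically distributed (i.i.d.) samples. We are not aware of an earlier adversarial bound of this order for $d\ge2$.

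*2) Moduli of Continuity and Exploration by Optimization:* For one linear statistic and a fixed observation channel, the minimax error is governed by a Hellinger modulus [5], and it is attained by affine estimators [6]. Reference [7] extends this theory to independent observations with different laws. For interactive problems, the corresponding quantity is the decision-estimation coefficient [8], [9], of which our modulus is a two-point variant. Exploration by optimization [10], [11] attains such coefficients for adversarial regret [12], for stationary decision problems [13], and for adversaries that stay within an unknown constraint set [14].

Our proof combines the estimator of [6] with the minimax method of [11], [12]. The new step is a joint choice of query, estimate and weight update that controls the accumulated signed error of every statistic. This permits a target that is itself created by the adversary, and it costs the logarithm of the number of statistics rather than of the number of possible outputs.

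*3) Laws of Large Numbers beyond Independence:* References [15], [16] study adversarial streams from which the learner retains fully observed samples. One of our lower bounds uses their binary search adversary, with the blocks of [17]. For quantum states, reference [18] removes the i.i.d. assumption at a cost that is polylogarithmic in the dimension for non-adaptive single-copy algorithms, and polynomial in general.

### C. Contributions

The paper makes the following contributions.

- We show that an adaptive adversary can multiply the sample complexity by $\Omega(1+\log M/\log(1/\delta))$. Even a sequence fixed in advance can multiply it by $\Omega(\log M/\log\log M)$.

- We propose *robust estimation via probing* (REP), which matches the first factor in every query model while losing an arbitrarily small fraction of the accuracy. For $\delta\le1/M$, adversarial and stationary sources are therefore equally hard up to universal constants. A variant is accurate on all sufficiently long time windows.

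- For $d$-dimensional CDFs, we prove that the adversarial sample complexity depends on the accuracy as $\varepsilon^{-3}\log^{\Theta(d-1)}(1/\varepsilon)$. We also obtain a dimension-free transfer result for adaptive quantum measurements.

Sec. II defines the problem, and Sec. III gives the lower bounds. Secs. IV and V present REP and its windowed variant. Secs. VI and VII treat the two specific query models, and Sec. VIII concludes. Proofs are in the appendices.

## II. Problem Definition

This section introduces the query model, the two kinds of source, and the modulus that governs both. Logarithms are natural unless a base is shown.

### A. Query-Based Estimation

A query model has a set $\mathcal X$ of source states, a finite set $\mathcal Q$ of queries, and a finite set $\mathcal O$ of answers. In state $x$, query $q$ returns answer $o$ with probability $K_q(o|x)$. The statistics of interest are $f(x)=(f_h(x))_{h\in[M]}\in\mathbb R^M$.

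**Assumption 1.** The set $\mathcal X$ is a compact convex subset of a Euclidean space, and the maps $x\mapsto K_q(o|x)$ and $x\mapsto f_h(x)$ are affine.

Assumption 1 is in force throughout. It holds whenever $\mathcal X$ is the set of distributions on a finite sample space, answers are generated from a fresh sample, and each $f_h$ is an expectation. Individual samples correspond to point masses.

### B. Adversarial Sources

At round $t$, the source selects $x_t\in\mathcal X$, the learner draws a query $q_t$, and the answer $o_t\sim K_{q_t}(\cdot|x_t)$ is revealed. After $T$ rounds the learner outputs $\hat f_T$, with error

$$
\mathrm{Err}(T)=\Big\|\hat f_T-\frac1T\sum_{t=1}^Tf(x_t)\Big\|_\infty .
$$

A *stationary* source uses the same unknown state in every round, which is the i.i.d. setting. An *adversarial* source may base $x_t$ on the entire past, including the learner's earlier random choices. It does not see the learner's current draw.

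Let $T_{\rm stat}(\varepsilon,\delta)$ and $T_{\rm adv}(\varepsilon,\delta)$ be the least $T\ge1$ for which some learner has $\mathrm{Err}(T)\le\varepsilon$ with probability at least $1-\delta$ against every source of the respective kind. Clearly $T_{\rm stat}\le T_{\rm adv}$. All failure probabilities are taken in $(0,1/4]$.

### C. Probing Modulus

Under a reference state $x$, the law of the answer to every query is known. The learner can thus use queries as probes that expose departures from $x$. For a distribution $p$ on $\mathcal Q$, we measure the visibility of another state $y$ by the average squared Hellinger distance

$$
D_p(y,x)=\sum_qp(q)\Big(1-\sum_o\sqrt{K_q(o|y)K_q(o|x)}\Big).
$$

The *probing modulus* is the non-decreasing function

$$
\omega(r)=\sup_{x\in\mathcal X}\ \inf_p\ \sup_{y,y'\in\mathcal X}\Big\{\tfrac12\|f(y)-f(y')\|_\infty:\ D_p(y,x)+D_p(y',x)\le2r\Big\}.\tag{1}
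$$

Its definition involves no dynamics, and the probes may depend on the reference.

The function $D_p(\cdot,x)$ is convex and vanishes at $x$. Hence, for $\lambda\in[0,1]$,

$$
D_p(x+\lambda(y-x),x)\le\lambda D_p(y,x).\tag{2}
$$

Applying (2) to both $y$ and $y'$ gives $\omega(\lambda r)\ge\lambda\omega(r)$.

## III. Impact of Adversarial Sources on Estimation

We begin with two models in which an adversary is harder than a stationary source. We then give a lower bound that holds in every model.

### A. Two Examples

In both examples a sample is a pair $(\ell,b)$, consisting of a location $\ell\in[n]$ and a mark $b$. There are $M=n$ statistics, with $f_h(\ell,b)=b$ if $\ell\le h$ and $f_h(\ell,b)=-b$ otherwise.

In the *noisy mark* model, $b\in\{-1,0,1\}$. The only query returns $\ell$ together with a random sign of mean $b$.

In the *locate-or-compare* model, $b\in\{-1,1\}$. The learner asks either for $\ell$, or for the pair $(b,\mathbb 1\{\ell\le q\})$ with a threshold $q\in[n]$ of its choice.

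**Theorem 1.**

(a) In the noisy mark model, if $n\ge2$ is a power of two and $\varepsilon\le1/70$, then

$$
T_{\rm stat}(\varepsilon,\delta)\le\Big\lceil\frac{18\log(4/\delta)}{\varepsilon^2}\Big\rceil,\qquad
T_{\rm adv}(\varepsilon,\delta)\ge\frac1{\varepsilon^2}\max\Big\{\frac{\log_2n}{4900},\frac{\log(1/\delta)}{160}\Big\}.
$$

(b) In the locate-or-compare model, $T_{\rm stat}(\varepsilon,1/4)=O(\varepsilon^{-3}\log(2/\varepsilon))$ for $\varepsilon\le1$, uniformly in $n$. If a learner has $\mathrm{Err}(T)<1$ with probability at least $3/4$ on every fixed sequence of samples, then $3(200T)^T>n$, so that $T=\Omega(\log n/\log\log n)$.

*Proof:* See Appendix A.

Thus any general conversion from stationary to adversarial sources must depend on $M$, even when the answers are noiseless and the sequence is fixed in advance.

### B. Error Analysis

The next result shows that a stationary learner can exist only if the modulus is small.

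**Theorem 2.** If $T=T_{\rm stat}(\varepsilon,\delta)$ is finite, then for every $\theta\in(0,1)$,

$$
\omega\Big(\frac{\theta\log(1/\delta)}{40T}\Big)\le\frac{\varepsilon}{1-\theta}.
$$

*Proof:* See Appendix B.

The proof takes as probes the average queries of the stationary learner in state $x$. This is the only property of that learner that we use. In particular, we never run it on a changing source.

## IV. Robust Estimation via Probing

We now show that a small modulus is also sufficient, even against an adversary.

### A. Protocol

REP has parameters $r>0$ and $\varepsilon>\omega(r)$, and sets $\eta=r/\varepsilon$. It maintains a probability vector $w$ on $[M]$ with positive entries.

In each round it draws a *rule* $a=(q,e,v)$. A rule consists of a query $q$ and, for each answer $o$, an estimate $e(o)\in\mathbb R^M$ and a new positive probability vector $v(o)$. For a statistic $h$, a sign $\sigma\in\{-1,1\}$ and a state $x$, define

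$$
\Phi_w(a;h,\sigma,x)=\sum_oK_q(o|x)\exp\big(\eta\sigma(e_h(o)-f_h(x))\big)\sqrt{\frac{w_h}{v_h(o)}}.\tag{3}
$$

A bound on (3) permits an estimate of $f_h$ to be biased, provided that the answer then tends to increase $w_h$. The net increase of a weight is limited, and so is the total bias. The bias itself never has to be observed.

**Lemma 1.** For every positive probability vector $w$, there is a finitely supported distribution $\Gamma_w$ on rules such that

$$
\mathbb E_{a\sim\Gamma_w}\Phi_w(a;h,\sigma,x)\le\exp(r)\qquad\text{for all }h,\sigma,x.\tag{4}
$$

*Proof:* See Appendix C.

> **Algorithm 1: Robust Estimation via Probing (REP)**
>
> **Input:** $r>0$ and $\varepsilon>\omega(r)$.
>
> Set $w_1=(1/M,\dots,1/M)$. For $t=1,2,\dots$:
> 1. Draw $(q_t,e_t,v_t)\sim\Gamma_{w_t}$.
> 2. Ask $q_t$ and receive $o_t$.
> 3. Report $\hat f_t=t^{-1}\sum_{s\le t}e_s(o_s)$.
> 4. Set $w_{t+1}=v_t(o_t)$.

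### B. Error Analysis

**Theorem 3.** Against every adversarial source, with probability at least $1-\delta$, REP satisfies

$$
\mathrm{Err}(t)\le\varepsilon+\frac{2\varepsilon\log(M/\delta)}{rt}\qquad\text{for all }t\ge1 .\tag{5}
$$

*Proof:* See Appendix D.

The two terms have different origins:

- The first accounts for departures from the reference that the probes cannot resolve at level $r$. It can be taken arbitrarily close to $\omega(r)$.
- The second accounts for random fluctuations and for the growth of the weights. It does not depend on how often or how far the source moves.

Combining Theorems 2 and 3 gives the main result.

**Corollary 1 (Cost of an Adversarial Source).** In every query model, for all $\varepsilon>0$, $\gamma\in(0,1]$ and $\delta,\delta_0\in(0,1/4]$,

$$
T_{\rm adv}\big((1+\gamma)\varepsilon,\delta\big)\le\Big\lceil\frac{1280}{\gamma^2}\cdot\frac{\log(M/\delta)}{\log(1/\delta_0)}\cdot T_{\rm stat}(\varepsilon,\delta_0)\Big\rceil .\tag{6}
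$$

The accuracy guarantee holds simultaneously at all times from the right-hand side onward.

*Proof:* See Appendix D.

With $\delta_0=\delta$ and $\gamma=1$, the overhead is $O(1+\log M/\log(1/\delta))$. Theorem 1(a) shows that this is optimal up to a universal constant. The overhead does not involve the number of queries, the number of answers, or the dimension of $\mathcal X$.

The theorems also identify the error itself. Let $\delta\le1/M$ and $r=\log(1/\delta)/T$. Theorem 2 with $\theta=1/2$, inequality (2) and Theorem 3 show that, for either kind of source, the infimum of the accuracies attainable in $T$ rounds lies between $\omega(r)/160$ and $5\omega(r)$.

## V. Robust Estimation on All Time Windows

When a source drifts, recent averages may matter more than the overall average. A small change to REP provides all of them.

### A. Protocol

Fix a horizon $T\ge2$. *Windowed REP* replaces Step 4 of Algorithm 1 with the fixed-share update of [19],

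$$
w_{t+1,h}=\Big(1-\frac1T\Big)v_{t,h}(o_t)+\frac1{TM}.\tag{7}
$$

### B. Error Analysis

**Theorem 4.** Against every adversarial source, with probability at least $1-\delta$, windowed REP satisfies, for every nonempty interval $I\subseteq[T]$,

$$
\Big\|\frac1{|I|}\sum_{t\in I}\big(e_t(o_t)-f(x_t)\big)\Big\|_\infty\le\varepsilon+\frac{2\varepsilon\log(TM/\delta)}{r|I|}.
$$

*Proof:* See Appendix D.

The window may therefore be chosen after the data have been collected, at the price of replacing $M$ by $TM$.

## VI. Multivariate Threshold Query Model

In this section we bound the modulus for the multivariate version of the problem in [2], [3].

### A. Query Model

A state $x$ is a distribution on $[n]^d$. A query $q\in\{0,\dots,n\}^d$ returns the single bit $\mathbb 1\{u\le q\}$, where $u\sim x$ and the inequality is coordinatewise. The statistics are the $M=n^d$ values of the CDF,

$$
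f_z(x)=x(O_z),\qquad O_z=\{u:u\le z\},\qquad z\in[n]^d.
$$

This describes, for instance, an offer to $d$ parties for which the learner sees only whether all of them accept. If the adversary plays point masses, the target is the empirical CDF of its samples.

### B. Designing the Probes

By (1), we only need probes for a known reference $x$. A product grid of marginal quantiles would have about $\varepsilon^{-d}$ points. The range-tree recursion of [20] gives a much smaller family. A *box* is a product of integer intervals.

**Lemma 2.** Let $x$ be a distribution on $[n]^d$, let $k\ge0$ be an integer, and put $A=(k+1)^{d-1}$. There is a list of at most $2^{k+1}A$ boxes with the following property. For every $z$ there are sets $L_z\subseteq O_z\subseteq U_z$, each a disjoint union of at most $A$ listed boxes, such that $x(U_z\setminus L_z)\le A2^{-k}$.

*Proof:* See Appendix E.

The probe is a uniformly random corner of a uniformly random listed box.

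### C. Performance Analysis

Below, $c_d$ and $C_d$ denote positive constants that depend only on $d$ and may change between statements.

**Theorem 5.** For every $n$ and $r\le1/2$,

$$
\omega(r)\le C_d\,r^{1/3}\log^{d-1}(1/r).
$$

If $r\le c_d$ and $n\ge C_dr^{-1/3}$, then

$$
\omega(r)\ge c_d\,r^{1/3}\log^{2(d-1)/3}(1/r).
$$

*Proof:* See Appendix F.

**Corollary 2 (Multivariate CDF Estimation).** For every $n$ and $\varepsilon\le1/2$,

$$
T_{\rm adv}(\varepsilon,\delta)\le C_d\,\varepsilon^{-3}\log^{3(d-1)}(1/\varepsilon)\,\log(n/\delta).
$$

If $\varepsilon\le c_d$ and $n\ge\varepsilon^{-2}$, then

$$
T_{\rm stat}(\varepsilon,\delta)\ge c_d\,\varepsilon^{-3}\log^{2(d-1)}(1/\varepsilon)\,\log(1/\delta).
$$

*Proof:* See Appendix F.

For $d=1$, the upper bound is the optimal bound of [3]. For $d\ge2$, it attains the cubic rate of [4] without any stochastic assumption, with a single factor of $\log n$. The lower bound shows that the power of $\log(1/\varepsilon)$ must grow linearly with $d$. We do not determine its exact value between $2(d-1)$ and $3(d-1)$.

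## VII. Quantum Measurement Model

Our second model has a state space that is not a simplex.

### A. Query Model

Let $\mathcal X$ be the density matrices of a finite-dimensional system. Each query $q$ is a measurement $(E_{q,o})_o$, so that $K_q(o|x)=\mathrm{tr}(E_{q,o}x)$. The statistics are $f_h(x)=\mathrm{tr}(B_hx)$ for Hermitian matrices $B_1,\dots,B_M$.

Consider $T$ systems in an arbitrary, possibly entangled, joint state, measured one at a time. Let $x_t$ be the reduced state of system $t$ conditional on the earlier measurements and outcomes. It is determined by the past, and hence it is an admissible choice for an adversarial source.

### B. Performance Analysis

**Corollary 3 (Adaptive Single-Copy Measurements).** Suppose that a possibly adaptive strategy with measurements in $\mathcal Q$ estimates all $M$ statistics to accuracy $\varepsilon$, with probability at least $3/4$, from $T_0$ identical copies of any state. Let $\gamma\in(0,1]$ and $T\ge1000\gamma^{-2}T_0\log(M/\delta)$. Then, for every joint state, REP estimates all the averages $T^{-1}\sum_t\mathrm{tr}(B_hx_t)$ to accuracy $(1+\gamma)\varepsilon$ with probability at least $1-\delta$.

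*Proof:* Apply Corollary 1 with $\delta_0=1/4$.

The cost is linear in $T_0$, with no further dependence on the dimension. The results of [18] are complementary. They concern the state of a held-out system, and they also cover nonlinear properties.

## VIII. Conclusion

For uniform estimation of linear statistics from one query per sample, the worst-case cost of replacing a stationary source by an adaptive adversary is a factor $\Theta(1+\log M/\log(1/\delta))$, given a constant-factor slack in accuracy. At high confidence, both problems are governed by the same static modulus. Bounding this modulus gives nearly optimal adversarial estimation of multivariate CDFs. REP is defined through a minimax problem, and we make no claim about its running time. Efficient implementations for structured models remain open, as does the exact logarithmic power in Corollary 2.

## Appendix A: Proof of Theorem 1

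We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [21]. It states that the empirical CDF of $T$ i.i.d. real variables has uniform error greater than $u$ with probability at most $2\exp(-2Tu^2)$.

*Step 1: Part (a), stationary source.* Let $s_t$ be the observed sign, and estimate $f_h$ by the average of $f_h(\ell_t,s_t)$. With $G_\pm(h)=\Pr\{\ell\le h,\ s=\pm1\}$, the target equals

$$
2G_+(h)-2G_-(h)-G_+(n)+G_-(n).
$$

Apply DKW with $u=\varepsilon/6$ to the two variables that equal $\ell$ when $s=\pm1$, respectively, and $n+1$ otherwise. The failure probability is at most $4\exp(-T\varepsilon^2/18)$.

*Step 2: Part (a), adversarial source.* Suppose that $T\le(\log_2n)/(4900\varepsilon^2)$, and put $k=\min\{T,\log_2n\}$. Then $\sqrt{k/T}\ge70\varepsilon$. Let $m$ be the largest odd integer not exceeding $T/k$, so that $m\ge T/(3k)$. The source plays $k$ blocks of $m$ rounds, and plays $(1,0)$ in any remaining rounds.

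It maintains an interval of thresholds, initially $[n]$. Throughout a block, the location is the smallest point of the upper half of this interval. After the block, the source keeps the upper half if the observed signs have a positive sum, and the lower half otherwise. Let $h^*$ be the smallest point of the final interval, and let $W$ be the sum of the absolute values of the $k$ block sums.

Consider two choices of the marks within the blocks. Under the first, all marks are zero. Under the second, they are independent fair signs. The transcripts have the same law. The target at $h^*$ is $0$ in the first case and $W/T$ in the second, and both $h^*$ and $W$ are functions of the transcript. The two failure probabilities therefore sum to at least $\Pr\{W>2\varepsilon T\}$.

A block sum is odd and takes each value with probability at most $m^{-1/2}$. An interval $[-u,u]$ contains at most $2u$ odd integers. Hence a block sum has absolute value at most $\sqrt m/10$ with probability at most $1/5$. By Markov's inequality, with probability at least $3/5$ this happens in fewer than half of the blocks. On that event,

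$$
W>\frac{k\sqrt m}{20}\ge\frac{\sqrt{kT}}{35}\ge2\varepsilon T .
$$

One of the two failure probabilities is thus at least $3/10>\delta$.

For the second term of the lower bound, fix $\ell=1$ and take states with mean marks $0$, $u$ and $-u$, where $u\in[0,1]$. The last two are each at distance $1-(\sqrt{1+u}+\sqrt{1-u})/2\le u^2/2$ from the first. Hence $\omega(r)\ge\min\{1,\sqrt{2r}\}$. Theorem 2, which is proved independently in Appendix B, gives with $\theta=1/2$ that $T_{\rm adv}\ge T_{\rm stat}\ge\log(1/\delta)/(160\varepsilon^2)$.

*Step 3: Part (b), stationary source.* Let $G$ be the CDF of $\ell$. By DKW, $O(\varepsilon^{-2})$ location queries give an estimate $\hat G$ with uniform error at most $\varepsilon/16$, with probability at least $7/8$. Group the thresholds by the value of $\hat G$ into $O(1/\varepsilon)$ bins of width $\varepsilon/8$, and choose a representative $q$ of each nonempty bin.

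A comparison at $q$ reveals $f_q(\ell,b)$. By Hoeffding's inequality, $O(\varepsilon^{-2}\log(2/\varepsilon))$ comparisons per representative estimate all their means to accuracy $\varepsilon/2$, with probability at least $7/8$. For $h$ in the bin of $q$, we have $|f_h(x)-f_q(x)|\le2|G(h)-G(q)|\le\varepsilon/2$, so the estimate at $q$ also serves for $h$.

*Step 4: Part (b), fixed sequences.* Put $R=200T$, suppose that $n\ge3R^T$, and let $a_t=R^{T-t}$. Draw independent variables $U_t$ uniform on $\{a_t,\dots,2a_t-1\}$ for $0\le t\le T$, and independent fair signs $\sigma_1,\dots,\sigma_T$. Set $\sigma_0=1$, call $\xi=(\sigma,U)$ the seed, and define

$$
\ell_t=\sum_{s<t}\sigma_sU_s\quad(1\le t\le T+1),\qquad h^*=\ell_{T+1}.
$$

Since $\sum_{s\ge t}U_s\le3a_t$, all these points lie in $[n]$, and $h^*-\ell_t$ has sign $\sigma_t$ for $1\le t\le T$. The positive source uses marks $b_t=\sigma_t$, and the negative source uses $b_t=-\sigma_t$. Their targets at $h^*$ are $1$ and $-1$.

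Fix the learner's random bits. Let $\mathcal C\subseteq[T]$ be its comparison rounds against the positive source with seed $\xi$. Call $\xi$ *good* if:

- every $U_s$ with $s<T$ is at distance at least $6a_{s+1}$ from both ends of its range;
- every $t\in\mathcal C$ has $|q_t-\ell_t|>6a_t$.

The query at round $t$ does not depend on $U_{t-1}$, which takes $Ra_t$ equally likely values. A union bound shows that $\xi$ is good except with probability $(12+13)T/R=1/8$.

For $s\in\{0,\dots,T\}\setminus\mathcal C$, let $J_s$ be the maximal, possibly empty, run of comparison rounds immediately after $s$. Define $\xi'$ by reversing $\sigma_t$ for every $t\in\mathcal C$ and replacing each such $U_s$ by

$$
U_s'=U_s+2\sigma_s\sum_{t\in J_s}\sigma_tU_t .
$$

If $\xi$ is good, then $\xi'$ is a valid seed. The sum of $\sigma_tU_t$ over each set $\{s\}\cup J_s$ is preserved. Hence $h^*$ and the locations at rounds outside $\mathcal C$ do not move, while $\ell_t$ moves by at most $6a_t$ for $t\in\mathcal C$. By induction on $t$, the negative source with seed $\xi'$ produces the same transcript as the positive source with seed $\xi$.

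This transcript determines $\mathcal C$, and for fixed $\mathcal C$ the transformation is an involution. The map $\xi\mapsto\xi'$ is therefore injective on good seeds. The learner cannot have error below $1$ in both paired runs. As all seeds are equally likely, its success probabilities against the two sources sum to at most $9/8$. Averaging over its random bits, there is a fixed sequence on which it succeeds with probability at most $9/16<3/4$. ∎

## Appendix B: Proof of Theorem 2

Fix a learner attaining $T=T_{\rm stat}(\varepsilon,\delta)$ and a reference $x$. Write $\mathbb P_y$ for the law of its transcript and output in the stationary state $y$. Define $p(q)=T^{-1}\sum_t\mathbb P_x\{q_t=q\}$. Let $y,y'$ satisfy the constraint in (1) with $r=\theta\log(1/\delta)/(40T)$, and put

$$
\tilde y=\theta x+(1-\theta)y,\qquad\tilde y'=\theta x+(1-\theta)y'.
$$

For distributions $P,P'$ and $\tilde P=\theta P+(1-\theta)P'$, the Cauchy–Schwarz inequality gives $(\sqrt P+\sqrt{P'})^2\le\tilde P/(\theta(1-\theta))$ pointwise. Summing over the support of $\tilde P$, we obtain

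$$
\mathrm{KL}(P\|\tilde P)\le\sum_o\frac{(1-\theta)^2(P(o)-P'(o))^2}{\tilde P(o)}\le\frac2\theta\Big(1-\sum_o\sqrt{P(o)P'(o)}\Big).
$$

The chain rule for relative entropy now yields

$$
\mathrm{KL}(\mathbb P_x\|\mathbb P_{\tilde y})\le\frac{2T}\theta D_p(y,x)\le\frac{4Tr}{\theta}=\frac{\log(1/\delta)}{10}.\tag{B-1}
$$

Let $\mathcal E$ be the event $\|\hat f_T-f(\tilde y)\|_\infty>\varepsilon$, so that $\mathbb P_{\tilde y}(\mathcal E)\le\delta$. If $\mathbb P_x(\mathcal E)\ge1/2$, data processing would give

$$
\mathrm{KL}(\mathbb P_x\|\mathbb P_{\tilde y})\ge\frac12\log\frac1{4\delta(1-\delta)}>\frac{\log(1/\delta)}{10},
$$

where we used $4\delta^{4/5}(1-\delta)<1$ on $(0,1/4]$. This contradicts (B-1). Hence $\mathbb P_x(\mathcal E)<1/2$, and the same holds for $\tilde y'$.

Some output is therefore within $\varepsilon$ of both $f(\tilde y)$ and $f(\tilde y')$. It follows that $(1-\theta)\|f(y)-f(y')\|_\infty\le2\varepsilon$. Since $x$, $y$ and $y'$ were arbitrary, $\omega(r)\le\varepsilon/(1-\theta)$. ∎

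## Appendix C: Proof of Lemma 1

Choose $\varepsilon'\in(\omega(r),\varepsilon)$ and put $r'=\eta\varepsilon'<r$. For each query, discard the answers that have probability zero in every state. By convexity, there is then a state $x^\circ$ in which every remaining answer to every query has positive probability.

*Step 1: Probes for a given reference.* We claim that for every $\bar x\in\mathcal X$ there is a distribution $p$ such that, for all $y,y'$,

$$
\frac\eta2\|f(y)-f(y')\|_\infty-\frac{D_p(y,\bar x)+D_p(y',\bar x)}2\le r'.\tag{C-1}
$$

Choose $p$ for which the inner supremum in (1) is at most $\varepsilon'$. Let $s$ be the average of the two distances. If $s\le r$, the first term in (C-1) is at most $\eta\varepsilon'=r'$. If $s>r$, contract $y$ and $y'$ toward $\bar x$ by the factor $r/s$. By (2) the contracted pair is feasible in (1), so the first term is at most $\eta\varepsilon's/r\le s$. This proves (C-1).

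*Step 2: Tilting a prior.* Let $\pi$ be a finitely supported distribution on triples $(h,\sigma,x)$ that gives positive mass to every $(h,\sigma,x^\circ)$. Define

$$
m_{h\sigma}=\sum_x\pi(h,\sigma,x)\exp(-\eta\sigma f_h(x)),\qquad
y_{h\sigma}=\frac1{m_{h\sigma}}\sum_x\pi(h,\sigma,x)\exp(-\eta\sigma f_h(x))\,x .
$$

Then $y_{h\sigma}\in\mathcal X$. Put $F_{h\sigma}=f_h(y_{h\sigma})$. Jensen's inequality under the tilted weights gives $m_{h\sigma}\exp(\eta\sigma F_{h\sigma})\le\sum_x\pi(h,\sigma,x)$, and hence

$$
\sum_{h,\sigma}m_{h\sigma}\exp(\eta\sigma F_{h\sigma})\le1 .\tag{C-2}
$$

Since $K_q$ is affine, every rule $a=(q,e,v)$ satisfies

$$
\mathbb E_\pi\Phi_w(a;\cdot)=\sum_{h,\sigma}m_{h\sigma}\sum_oK_q(o|y_{h\sigma})\exp(\eta\sigma e_h(o))\sqrt{\frac{w_h}{v_h(o)}}.\tag{C-3}
$$

*Step 3: A response to the prior.* Take the reference

$$
\bar x=\sum_hw_h\,\frac{y_{h+}+y_{h-}}2 .
$$

Note that it is weighted by $w$ and not by $\pi$. Let $p$ be given by Step 1, and put $s_{h\sigma}=D_p(y_{h\sigma},\bar x)$.

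Draw $q\sim p$. Write $P_{h\sigma}=K_q(\cdot|y_{h\sigma})$ and $\bar P=K_q(\cdot|\bar x)$, all of which are positive. Complete the rule by

$$
v_h(o)=w_h\,\frac{P_{h+}(o)+P_{h-}(o)}{2\bar P(o)},\qquad
e_h(o)=c_h+\frac1{4\eta}\log\frac{P_{h-}(o)}{P_{h+}(o)},
$$

where

$$
c_h=\frac{F_{h+}+F_{h-}}2+\frac{s_{h+}-s_{h-}}{2\eta}.
$$

The choice of $\bar x$ ensures that $\sum_hv_h(o)=1$.

By the inequality of arithmetic and geometric means, $\sqrt{w_h/v_h}\le\bar P^{1/2}(P_{h+}P_{h-})^{-1/4}$. For both signs, it follows that

$$
P_{h\sigma}(o)\exp(\eta\sigma e_h(o))\sqrt{\frac{w_h}{v_h(o)}}\le\exp(\eta\sigma c_h)\sqrt{P_{h\sigma}(o)\bar P(o)} .
$$

Summing over $o$ and averaging over $q$ turns the last square root into $1-s_{h\sigma}\le\exp(-s_{h\sigma})$. Moreover, for both signs,

$$
\eta\sigma c_h-s_{h\sigma}=\eta\sigma F_{h\sigma}+\frac\eta2(F_{h-}-F_{h+})-\frac{s_{h+}+s_{h-}}2\le\eta\sigma F_{h\sigma}+r',
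$$

by (C-1). Substituting into (C-3) and using (C-2), this distribution on rules has expected payoff at most $\exp(r')$ under $\pi$.

*Step 4: Minimax.* Given any finitely supported prior, mix it with weight $\zeta\in(0,1)$ on the uniform prior over the triples $(h,\sigma,x^\circ)$. Since $\Phi_w\ge0$, the response to the mixture has payoff at most $\exp(r')/(1-\zeta)$ under the original prior. Letting $\zeta\to0$, the infimum over responses is at most $\exp(r')$ for every finitely supported prior.

Finally, (3) is an inner product of two vectors indexed by $[M]\times\{\pm1\}\times\mathcal Q\times\mathcal O$. The first depends only on the rule. The second has entries $K_q(o|x)\exp(-\eta\sigma f_h(x))$ in block $(h,\sigma)$ and zeros elsewhere. The vectors of the second kind form a compact set, so their convex hull is compact, and each of its points comes from a finitely supported prior.

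For a bilinear function on two convex subsets of Euclidean spaces, one of which is compact, the infimum and the supremum can be exchanged [22]. Thus, over finitely supported $\Gamma$,

$$
\inf_\Gamma\ \sup_{h,\sigma,x}\ \mathbb E_{a\sim\Gamma}\Phi_w(a;h,\sigma,x)\le\exp(r')<\exp(r).
$$

Some $\Gamma$ therefore satisfies (4). ∎

## Appendix D: Proofs of Theorems 3 and 4 and Corollary 1

Only finitely many weight vectors are reachable at each round, so the choice of $\Gamma_w$ raises no measurability issue. For fixed $h$ and $\sigma$, define

$$
Z_t=\exp\big(\eta\sigma(e_{t,h}(o_t)-f_h(x_t))-r\big)\sqrt{\frac{w_{t,h}}{v_{t,h}(o_t)}} .
$$

Given the past and $x_t$, the rule has law $\Gamma_{w_t}$. By (4), $Z_t$ has conditional mean at most one. The products of the $Z_t$ from any fixed starting time thus form a nonnegative supermartingale. By Ville's inequality, such a product ever reaches a level $u$ with probability at most $1/u$.

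*Theorem 3.* With probability at least $1-\delta$, we have $\prod_{s\le t}Z_s<2M/\delta$ for all $t$, $h$ and $\sigma$. The square roots telescope to $\sqrt{w_{1,h}/w_{t+1,h}}\ge M^{-1/2}$. Hence

$$
\eta\sigma\sum_{s\le t}\big(e_{s,h}(o_s)-f_h(x_s)\big)\le rt+\log\frac{2M^{3/2}}\delta\le rt+2\log\frac M\delta .
$$

Dividing by $\eta t=rt/\varepsilon$ gives (5).

*Theorem 4.* Take a union bound over the $T$ starting times as well. With probability at least $1-\delta$, every product over an interval is below $2TM/\delta$. By (7), we have $w_{t,h}\ge1/(TM)$ and $v_{t,h}(o_t)\le w_{t+1,h}/(1-1/T)$. Therefore

$$
\prod_{t\in I}\sqrt{\frac{w_{t,h}}{v_{t,h}(o_t)}}\ge\frac{(1-1/T)^{T/2}}{\sqrt{TM}}\ge\frac1{2\sqrt{TM}} .
$$

The claim follows as before, since $\log(4(TM)^{3/2}/\delta)\le2\log(TM/\delta)$.

*Corollary 1.* Assume that $T_0=T_{\rm stat}(\varepsilon,\delta_0)$ is finite. Put $\theta=\gamma/4$ and $r=\theta\log(1/\delta_0)/(40T_0)$. Theorem 2 gives $\omega(r)\le\varepsilon/(1-\theta)<(1+2\theta)\varepsilon$. Run REP with parameters $r$ and $(1+2\theta)\varepsilon$. By Theorem 3, with probability at least $1-\delta$, its error is at most $(1+2\theta)(1+\theta)\varepsilon\le(1+\gamma)\varepsilon$ for all

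$$
t\ge\frac{2\log(M/\delta)}{\theta r}=\frac{1280\,T_0\log(M/\delta)}{\gamma^2\log(1/\delta_0)} .\qquad∎
$$

## Appendix E: Proof of Lemma 2

Fix $\tau>0$. We prove a more general statement for a measure of total mass at most $2^k\tau$ on any $d$-dimensional box. Orthants are intersected with this box, and the allowed gap is $A\tau$. The lemma is the case $\tau=2^{-k}$. We use induction on $d+k$.

If $k=0$ or the box is empty, list the whole box. Use the empty set as $L_z$ and the whole box as $U_z$.

If $d=1$, orthants are prefixes, possibly empty. For each $0\le i<2^k$, list the shortest prefix of mass at least $i\tau$, when it exists, and the longest prefix of mass at most $(i+1)\tau$. Any prefix with mass in $[i\tau,(i+1)\tau]$ lies between these two, and their masses differ by at most $\tau$.

Now let $d\ge2$ and $k\ge1$. Choose a median $j$ of the first coordinate, so that each of the slabs $\{u_1<j\}$ and $\{u_1>j\}$ has mass at most $2^{k-1}\tau$. Concatenate three lists:

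- the list with parameters $(d,k-1)$ for the left slab;
- the list with parameters $(d,k-1)$ for the right slab;
- the list with parameters $(d-1,k)$ for the projection of the measure on $\{u_1\le j\}$ onto the last $d-1$ coordinates, with each box extended over $\{u_1\le j\}$.

If $z_1<j$, the orthant lies in the left slab and the first list applies. Otherwise it is the disjoint union of its part in the right slab and its part in $\{u_1\le j\}$, to which the second and third lists apply.

The number of boxes in each of $L_z$ and $U_z$, and the gap divided by $\tau$, are thus at most

$$
k^{d-1}+(k+1)^{d-2}\le(k+1)^{d-1}=A .
$$

The length of the list is at most $2\cdot2^kk^{d-1}+2^{k+1}(k+1)^{d-2}\le2^{k+1}A$. ∎

## Appendix F: Proofs of Theorem 5 and Corollary 2

*Step 1: Upper bound on the modulus.* Fix $x$, and take the list $\mathcal B$ of Lemma 2 with $k=\lceil\frac13\log_2(1/r)\rceil$. Write each box as $\prod_i(a_i,b_i]$. Its mass is a signed sum of the CDF at the $2^d$ corners in $\prod_i\{a_i,b_i\}$. Let $p$ choose a box and then a corner uniformly, counting multiplicities.

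Suppose that $D_p(y,x)\le2r$, and put $G(q)=y(O_q)-x(O_q)$. The squared total variation distance between $P$ and $P'$ is at most $2(1-\sum\sqrt{PP'})$, so $\mathbb E_pG^2\le4r$. By Cauchy–Schwarz,

$$
\sum_{B\in\mathcal B}(y(B)-x(B))^2\le4^d|\mathcal B|\,\mathbb E_pG^2\le4^{d+1}2^{k+1}Ar .
$$

A second application shows that every disjoint union $V$ of at most $A$ listed boxes satisfies

$$
|y(V)-x(V)|\le2^{d+1}A\sqrt{2^{k+1}r}\le2^{d+2}Ar^{1/3}.
$$

Since $y(L_z)-x(U_z)\le G(z)\le y(U_z)-x(L_z)$, we obtain

$$
\|f(y)-f(x)\|_\infty\le A2^{-k}+2^{d+2}Ar^{1/3}\le2^{d+3}Ar^{1/3}.
$$

This applies to both states in (1). The triangle inequality and $A\le C_d\log^{d-1}(1/r)$ give the upper bound.

*Step 2: A family of perturbations.* For the lower bound we superpose boxes of equal volume and different shapes, as in Roth's method [23]. We work on $(0,1]^d$ and pass to the grid by $u\mapsto\lceil nu\rceil$. The discrete CDF at $q$ then equals the continuous CDF at $q/n$. The reference $x$ is uniform.

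For an integer $j\ge3$, let $\psi_j$ equal $1$ on $[-2^{-j},-2^{-j-1})$, equal $-1$ on $(2^{-j-1},2^{-j}]$, and vanish elsewhere. Its primitive $\Psi_j(s)=\int_{-\infty}^s\psi_j$ is supported on $[-2^{-j},2^{-j}]$ and satisfies $0\le\Psi_j\le\Psi_j(0)=2^{-j-1}$.

For $L\ge3d$, let

$$
\mathcal J=\Big\{j\in\mathbb Z^d:\ j_i\ge3,\ \sum_ij_i=L\Big\},\qquad m_L=|\mathcal J|=\binom{L-2d-1}{d-1}.
$$

For $z\in[1/4,3/4]^d$, let $y_z$ have density

$$
1+\sum_{j\in\mathcal J}\prod_i\psi_{j_i}(u_i-z_i).
$$

The summands have disjoint supports, zero integrals and values in $[-1,1]$, so this is a probability density. The difference between the CDFs of $y_z$ and $x$ is

$$
G_z(u)=\sum_{j\in\mathcal J}\prod_i\Psi_{j_i}(u_i-z_i).
$$

We have $G_z(z)=m_L2^{-L-d}$, and $G_z$ is $1$-Lipschitz in each coordinate. Therefore

$$
\|f(y_z)-f(x)\|_\infty\ge m_L2^{-L-d}-d/n.\tag{F-1}
$$

*Step 3: Lower bound on the modulus.* Draw $z$ uniformly, so that $\Pr\{|u_i-z_i|\le s\}\le4s$ for each $i$. For $j,j'\in\mathcal J$, we have $\sum_i\max\{j_i,j_i'\}=L+\|j-j'\|_1/2$. Since $\sum_{l\in\mathbb Z}2^{-|l|/2}<6$, every fixed $u$ satisfies

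$$
\mathbb E_zG_z(u)^2\le4^{-L-d}\sum_{j,j'\in\mathcal J}4^d\,2^{-L-\|j-j'\|_1/2}\le6^dm_L8^{-L}.
$$

The function $G_z$ vanishes outside $[1/8,7/8]^d$. On that cube, the reference CDF takes a value $a\in[8^{-d},7/8]$. The squared Hellinger distance between the answers at $u$ is thus at most

$$
\frac{G_z(u)^2}2\Big(\frac1a+\frac1{1-a}\Big)\le8^dG_z(u)^2 .
$$

Consequently, for every $p$ there is a $z$ with $D_p(y_z,x)\le r_L$, where $r_L=48^dm_L8^{-L}$.

Given $r<r_{3d}$, let $L>3d$ be the least integer with $r_L\le r$. Then $r<r_{L-1}\le8r_L$ and $L\ge\log_8(1/r)$. Using $m_L\ge c_dL^{d-1}$, we obtain

$$
m_L2^{-L-d}\ge c_d\,r^{1/3}m_L^{2/3}\ge c_d\,r^{1/3}\log^{2(d-1)/3}(1/r).
$$

If $n\ge C_dr^{-1/3}$, the term $d/n$ in (F-1) is at most half of this quantity. The pair $(y_z,x)$ is feasible in (1), which proves the lower bound.

*Step 4: Sample complexity.* For the upper bound in Corollary 2, take $r=c_d\varepsilon^3/\log^{3(d-1)}(1/\varepsilon)$, with $c_d$ small enough that Theorem 5 gives $\omega(r)<\varepsilon/2$. By Theorem 3, REP with parameters $r$ and $\varepsilon/2$ has error at most $\varepsilon$ once $t\ge2\log(n^d/\delta)/r$.

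For the lower bound, take $r=C_d\varepsilon^3/\log^{2(d-1)}(1/\varepsilon)$ with $C_d$ large. If $\varepsilon$ is sufficiently small and $n\ge\varepsilon^{-2}$, then Theorem 5 applies and gives $\omega(r)>2\varepsilon$. Theorem 2 with $\theta=1/2$ and the monotonicity of $\omega$ then imply $T_{\rm stat}(\varepsilon,\delta)>\log(1/\delta)/(80r)$. ∎
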